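# A Short Proof of the Large Cluster Information Approximation for Finite Mixtures of Multinomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fisher information matrix of a finite mixture of multinomials has no convenient closed form. Raim, Liu, Neerchal and Morel proved that, when the components are distinct, its difference from an explicit block-diagonal matrix vanishes as the number of trials grows. Their argument uses a binomial tail inequality and five separate cases. We give a short proof which treats the whole matrix at once. The two matrices are written as sums over pairs of components, the diagonal terms cancel, and the remaining terms are bounded using the multinomial theorem. No tail inequality, limit theorem or case analysis is needed. The same calculation improves the original error exponent and carries over to clustered samples from exponential families.

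**Keywords:** Multinomial; Finite mixture; Fisher information matrix; Missing information; Bhattacharyya coefficient.

## 1 Introduction

This paper revisits the convergence theorem behind approximate Fisher scoring. Following work of Blischke (1962, 1964) on binomial mixtures, Morel and Nagaraj (1991, 1993) replaced the Fisher information matrix (FIM) of the random-clumped multinomial model by a closed-form approximation. Raim et al. (2014) extended the approximation to all finite mixtures of multinomials and identified it as a complete data FIM. Their main result, Theorem 2.1, states that the approximation error tends to zero as the cluster size $m$ grows.

Their proof has two stages. The first bounds the overlap of two components by choosing a category which separates them, splitting the sample space at a threshold, and applying the binomial tail inequality of Okamoto (1959). The second partitions the FIM and works through five cases, the last with subcases. Raim et al. (2017) later extended the theorem to clustered samples from exponential families. As we recall that work, whose text was not available to us, it also proceeds block by block, using the limiting behavior of the posterior probabilities.

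The present proof replaces the blockwise analysis by one matrix identity, and the overlap analysis by one application of the multinomial theorem. Both ingredients are classical. The identity is a form of the missing information principle (Orchard and Woodbury, 1972; Louis, 1982). Setoudehtazang and McLachlan (2026, equation 2.10) give the mixture version of that principle as a posterior covariance of scores. Bounding overlap by a geometric mean is standard in classification (Bhattacharyya, 1943; Kailath, 1967). Overlap also plays a central role for well-separated Gaussian mixtures. Ma et al. (2000) use it to study the convergence of EM, and Cortés Oyarce and Petrache (2026) use overlap integrals and score estimates to show that the FIM approaches the complete data FIM. Our contribution is to arrange these ideas so that the multinomial theorem becomes a short calculation with finite sums, relying on none of the results just cited.

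Section 2 states the theorem and gives its complete proof. Section 3 presents some further consequences, and section 4 concludes. Appendices A and B contain preliminaries and proofs needed only for section 3.

## 2 Convergence of the Approximate Fisher Information Matrix

Let $\Omega$ be the set of vectors $\boldsymbol x=(x_1,\ldots,x_k)$ of nonnegative integers with sum $m\ge1$. A mixture of $s$ multinomials has density

$$
\mathrm P(\boldsymbol x)=\sum_{\ell=1}^s\pi_\ell\,\mathrm P_\ell(\boldsymbol x),\qquad
\mathrm P_\ell(\boldsymbol x)=\frac{m!}{x_1!\cdots x_k!}\,p_{\ell1}^{x_1}\cdots p_{\ell k}^{x_k},\qquad \boldsymbol x\in\Omega,
$$

where all $\pi_\ell$ and $p_{\ell j}$ are positive and $\sum_\ell\pi_\ell=\sum_jp_{\ell j}=1$. The free parameter is $\boldsymbol\theta=(\boldsymbol p_1,\ldots,\boldsymbol p_s,\boldsymbol\pi)$, with $\boldsymbol p_\ell=(p_{\ell1},\ldots,p_{\ell,k-1})$ and $\boldsymbol\pi=(\pi_1,\ldots,\pi_{s-1})$. It has dimension $q=sk-1$ and is held fixed as $m$ varies. Write $\nabla$ for the gradient in $\boldsymbol\theta$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

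The exact FIM and its approximation are

$$
\mathcal I_m=\sum_{\boldsymbol x\in\Omega}\frac{(\nabla\mathrm P)(\nabla\mathrm P)^T}{\mathrm P}
\qquad\text{and}\qquad
\widetilde{\mathcal I}_m=\operatorname{Blockdiag}(\pi_1\boldsymbol F_1,\ldots,\pi_s\boldsymbol F_s,\boldsymbol F_\pi),
$$

where, with $\boldsymbol D_\ell=\operatorname{Diag}(\boldsymbol p_\ell)$, $\boldsymbol D_\pi=\operatorname{Diag}(\boldsymbol\pi)$ and $\mathbf 1$ a vector of ones,

$$
\boldsymbol F_\ell=m\left[\boldsymbol D_\ell^{-1}+p_{\ell k}^{-1}\mathbf 1\mathbf 1^T\right],\qquad
\boldsymbol F_\pi=\boldsymbol D_\pi^{-1}+\pi_s^{-1}\mathbf 1\mathbf 1^T .
$$

The Bhattacharyya coefficient of components $a$ and $b$ is

$$
\rho_{ab}=\sum_{j=1}^k\sqrt{p_{aj}p_{bj}}=1-\frac12\sum_{j=1}^k\left(\sqrt{p_{aj}}-\sqrt{p_{bj}}\right)^2,
$$

so $\rho_{ab}<1$ whenever $\boldsymbol p_a\ne\boldsymbol p_b$. The last assertion of the following theorem is Theorem 2.1 of Raim et al. (2014).

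**Theorem 2.1.** *Let $K=\max_\ell\|\nabla\log\pi_\ell\|+\max_{\ell,j}\|\nabla\log p_{\ell j}\|$, which is free of $m$. For every $m\ge1$,*

$$
\|\widetilde{\mathcal I}_m-\mathcal I_m\|_F\le 2K^2m^2\sum_{a\ne b}\rho_{ab}^{\,m}. \tag{2.1}
$$

*In particular, if $\boldsymbol p_1,\ldots,\boldsymbol p_s$ are distinct, then $\mathcal I_m-\widetilde{\mathcal I}_m\to\mathbf 0$ as $m\to\infty$.*

*Proof.* Suppressing the argument $\boldsymbol x$, put

$$
g_a=\pi_a\mathrm P_a,\qquad
\boldsymbol S_a=\nabla\log g_a=\frac{\nabla\pi_a}{\pi_a}+\sum_{j=1}^kx_j\frac{\nabla p_{aj}}{p_{aj}} .
$$

Then $\mathrm P=\sum_ag_a$, $\nabla\mathrm P=\sum_ag_a\boldsymbol S_a$, and $\|\boldsymbol S_a\|\le Km$.

Under $\mathrm P_a$, the vector $\boldsymbol S_a$ is the constant $\nabla\pi_a/\pi_a$ plus $m$ independent terms, one per trial. Each term equals $\nabla p_{aj}/p_{aj}$ with probability $p_{aj}$, so its mean is $\sum_j\nabla p_{aj}=\mathbf 0$. Second moments therefore add, giving

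$$
\sum_a\sum_{\boldsymbol x}g_a\boldsymbol S_a\boldsymbol S_a^T
=\sum_a\frac{(\nabla\pi_a)(\nabla\pi_a)^T}{\pi_a}
+\sum_a\pi_a\,m\sum_j\frac{(\nabla p_{aj})(\nabla p_{aj})^T}{p_{aj}}
=\widetilde{\mathcal I}_m. \tag{2.2}
$$

The last equality holds because the gradient of a free probability is a coordinate vector, while the gradient of $p_{ak}$ or $\pi_s$ is $-\mathbf 1$ on its own block and zero elsewhere.

Insert the factor $\sum_bg_b/\mathrm P=1$ on the left of (2.2), and expand $\nabla\mathrm P$ in the definition of $\mathcal I_m$. On subtracting, the terms with $a=b$ cancel:

$$
\widetilde{\mathcal I}_m-\mathcal I_m
=\sum_{a,b}\sum_{\boldsymbol x}\frac{g_ag_b}{\mathrm P}\left(\boldsymbol S_a\boldsymbol S_a^T-\boldsymbol S_a\boldsymbol S_b^T\right)
=\sum_{a\ne b}\sum_{\boldsymbol x}\frac{g_ag_b}{\mathrm P}\,\boldsymbol S_a(\boldsymbol S_a-\boldsymbol S_b)^T. \tag{2.3}
$$

Since $g_a,g_b\le\mathrm P$, we have $g_ag_b/\mathrm P\le\sqrt{g_ag_b}\le\sqrt{\mathrm P_a\mathrm P_b}$. By the multinomial theorem,

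$$
\sum_{\boldsymbol x}\frac{g_ag_b}{\mathrm P}
\le\sum_{\boldsymbol x}\frac{m!}{x_1!\cdots x_k!}\prod_{j=1}^k\left(\sqrt{p_{aj}p_{bj}}\right)^{x_j}
=\rho_{ab}^{\,m}. \tag{2.4}
$$

Each matrix $\boldsymbol S_a(\boldsymbol S_a-\boldsymbol S_b)^T$ has Frobenius norm at most $2K^2m^2$, so (2.3) and (2.4) give (2.1). For distinct components, every $\rho_{ab}$ in (2.1) is less than one, and the bound tends to zero. □

Equation (2.2) rederives the observation of Raim et al. (2014, Proposition 2.2) that $\widetilde{\mathcal I}_m$ is the complete data FIM. To interpret (2.3), draw $\boldsymbol x$ from the mixture, and then draw two labels $a,b$ independently from the posterior distribution given $\boldsymbol x$. The triple has probability $g_ag_b/\mathrm P$. Only outcomes where the labels disagree contribute to the lost information, and (2.4) shows that these are exponentially rare.

## 3 Rates of Convergence and an Extension

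In this section $s\ge2$ and the components are distinct. Proofs are given in Appendix B.

Beyond convergence, Raim et al. (2014) obtain a rate for each block in the course of their proof, and show in their Theorem 2.5 that the inverses also become close. Both conclusions follow from section 2.

**Corollary 3.1.** *Let $\rho=\max_{a\ne b}\rho_{ab}$ and $\delta=\min_{a\ne b}\max_j|p_{aj}-p_{bj}|$. Then:*

*(a) An entry of $\widetilde{\mathcal I}_m-\mathcal I_m$ is $O(m^r\rho^m)$, where $r\in\{0,1,2\}$ is the number of its two indices which belong to $(\boldsymbol p_1,\ldots,\boldsymbol p_s)$. Moreover, $\rho<e^{-\delta^2/2}$.*

*(b) The matrix $\mathcal I_m$ is invertible for all large $m$, and $\|\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}\|_F=O(m^2\rho^m)$.*

The binomial tail argument gives the order $m^re^{-m\delta^2/2}$, so the exponent in part (a) is strictly better.

**Example 3.2.** Raim et al. (2014, section 4.1) study three binomials with success probabilities $1/7$, $1/3$ and $2/3$. Here $\delta=4/21$ and $\rho=(1+\sqrt{12})/\sqrt{21}$. The exponent improves from $\delta^2/2\approx0.018$ to $-\log\rho\approx0.026$.

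Because (2.3) is an identity, it also gives a lower bound. Let

$$
e_m=\sum_{\boldsymbol x\in\Omega}\Big(\mathrm P-\max_\ell g_\ell\Big)
$$

be the smallest probability of error attainable when guessing the component from $\boldsymbol x$. To our recollection, the idea of relating the approximation error to optimal classification is due to Raim et al. (2017).

**Proposition 3.3.** *The matrix $\widetilde{\mathcal I}_m-\mathcal I_m$ is positive semidefinite. With $d=\min_{a\ne b}\|\boldsymbol p_a-\boldsymbol p_b\|$, for every $m\ge1$,*

$$
\tfrac14d^2m^2e_m\le\operatorname{tr}\big(\widetilde{\mathcal I}_m-\mathcal I_m\big)\le4K^2m^2e_m .
$$

The approximation error is thus of exact order $m^2e_m$. For $m$ independent trials from one of finitely many distinct distributions on a finite set, with positive prior probabilities, it is known that

$$
\lim_{m\to\infty}e_m^{1/m}=\max_{a\ne b}\ \min_{0\le t\le1}\ \sum_{j=1}^kp_{aj}^{\,t}\,p_{bj}^{1-t}
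$$

(Chernoff, 1952; Leang and Johnson, 1997). This applies here because the counts are sufficient for the trials. By Proposition 3.3, $\|\widetilde{\mathcal I}_m-\mathcal I_m\|_F^{1/m}$ has the same limit.

Finally, the method of section 2 is not restricted to multinomials.

**Proposition 3.4.** *Let $h(y;\boldsymbol\phi)$ be positive densities with respect to a $\sigma$-finite measure, differentiable in $\boldsymbol\phi$. Suppose that $h_\ell=h(\cdot\,;\boldsymbol\phi_\ell)$, $\ell=1,\ldots,s$, define distinct distributions, and that the score $\boldsymbol u_\ell$ at $\boldsymbol\phi_\ell$ has mean zero and finite fourth moment under $h_\ell$. Define $\mathcal I_m$ and $\widetilde{\mathcal I}_m$ as in section 2, with integrals in place of sums over $\Omega$ and with*

$$
\boldsymbol\theta=(\boldsymbol\phi_1,\ldots,\boldsymbol\phi_s,\boldsymbol\pi),\qquad
\mathrm P_\ell=\prod_{i=1}^mh_\ell(y_i),\qquad
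\boldsymbol F_\ell=m\int\boldsymbol u_\ell\boldsymbol u_\ell^Th_\ell .
$$

*Then $\|\widetilde{\mathcal I}_m-\mathcal I_m\|_F=O(m^2\rho^m)$, where $\rho=\max_{a\ne b}\int\sqrt{h_ah_b}<1$.*

The conditions on the scores hold for an exponential family at interior points of its natural parameter space.

## 4 Conclusions

The large cluster theorem of Raim et al. (2014) was proved under its original hypotheses from a second moment calculation (2.2), a cancellation (2.3), and the multinomial theorem (2.4). The same identity shows that the approximation error has the order of $m^2$ times the optimal misclassification probability (Proposition 3.3).

Raim et al. (2014) ask whether a correction could make the approximation reliable for small clusters. Equation (2.3) is an exact correction, but it still involves a sum over $\Omega$. Finding an inexpensive and accurate substitute for that sum is not addressed here.

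## A Preliminaries and Notation

Write $\boldsymbol\Delta_m=\widetilde{\mathcal I}_m-\mathcal I_m$. Combining the terms $(a,b)$ and $(b,a)$ in (2.3) gives

$$
\boldsymbol\Delta_m=\sum_{a<b}\sum_{\boldsymbol x}\frac{g_ag_b}{\mathrm P}(\boldsymbol S_a-\boldsymbol S_b)(\boldsymbol S_a-\boldsymbol S_b)^T. \tag{A.1}
$$

Hence $\boldsymbol\Delta_m$ is positive semidefinite, and $\|\boldsymbol\Delta_m\|_F\le\operatorname{tr}\boldsymbol\Delta_m\le\sqrt q\,\|\boldsymbol\Delta_m\|_F$.

The diagonal entries of $\boldsymbol D_\ell^{-1}$ and $\boldsymbol D_\pi^{-1}$ are at least one, and $\mathbf 1\mathbf 1^T$ is positive semidefinite. So the eigenvalues of $\boldsymbol F_\ell$ are at least $m$, and those of $\widetilde{\mathcal I}_m$ are at least $\pi_*=\min_\ell\pi_\ell$.

Let $\hat{\boldsymbol p}=(x_1,\ldots,x_{k-1})/m$. Since $\mathbf 1^T(\hat{\boldsymbol p}-\boldsymbol p_a)=p_{ak}-x_k/m$, the $\boldsymbol p_a$ block of $\boldsymbol S_a$ is

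$$
\left(\frac{x_j}{p_{aj}}-\frac{x_k}{p_{ak}}\right)_{j=1}^{k-1}=\boldsymbol F_a(\hat{\boldsymbol p}-\boldsymbol p_a). \tag{A.2}
$$

The $\boldsymbol p_b$ block of $\boldsymbol S_a$ is zero for $b\ne a$.

## B Additional Proofs

*Proof of Corollary 3.1 (a).* Every coordinate of $\boldsymbol S_a$ is at most $Km$ in absolute value, and the $\boldsymbol\pi$ coordinates are at most $K$. Reading (2.3) entrywise and applying (2.4) gives the first claim.

For the second, the differences $p_{aj}-p_{bj}$ sum to zero, and each factors as $(\sqrt{p_{aj}}-\sqrt{p_{bj}})(\sqrt{p_{aj}}+\sqrt{p_{bj}})$. By the Cauchy–Schwarz inequality, for $a\ne b$,

$$
\delta\le\frac12\sum_j|p_{aj}-p_{bj}|\le\frac12\sqrt{(2-2\rho_{ab})(2+2\rho_{ab})}=\sqrt{1-\rho_{ab}^2}.
$$

Therefore $\rho^2\le1-\delta^2<e^{-\delta^2}$. □

*Proof of Corollary 3.1 (b).* By Theorem 2.1, $\|\boldsymbol\Delta_m\|_F\le\pi_*/2$ for all large $m$. The eigenvalues of $\mathcal I_m$ are then at least $\pi_*/2$. As in Raim et al. (2014), use the identity $\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}=\mathcal I_m^{-1}\boldsymbol\Delta_m\widetilde{\mathcal I}_m^{-1}$. Its right side has Frobenius norm at most $2\pi_*^{-2}\|\boldsymbol\Delta_m\|_F=O(m^2\rho^m)$. □

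*Proof of Proposition 3.3.* Semidefiniteness follows from (A.1). For $a\ne b$, keeping only the $\boldsymbol p_a$ and $\boldsymbol p_b$ blocks and using (A.2),

$$
4K^2m^2\ge\|\boldsymbol S_a-\boldsymbol S_b\|^2
\ge m^2\left(\|\hat{\boldsymbol p}-\boldsymbol p_a\|^2+\|\hat{\boldsymbol p}-\boldsymbol p_b\|^2\right)
\ge\tfrac12m^2d^2. \tag{B.1}
$$

We compare the weights in (A.1) with $e_m$ as in Cover and Hart (1967). Put $g_*=\max_\ell g_\ell$. We have $2\sum_{a<b}g_ag_b=\mathrm P^2-\sum_\ell g_\ell^2$ and $g_*^2\le\sum_\ell g_\ell^2\le g_*\mathrm P$, so

$$
\mathrm P(\mathrm P-g_*)\le2\sum_{a<b}g_ag_b\le\mathrm P^2-g_*^2\le2\,\mathrm P(\mathrm P-g_*).
$$

Dividing by $2\mathrm P$ and summing over $\boldsymbol x$ yields

$$
\tfrac12e_m\le\sum_{a<b}\sum_{\boldsymbol x}\frac{g_ag_b}{\mathrm P}\le e_m. \tag{B.2}
$$

Take the trace in (A.1) and apply (B.1) and (B.2). □

*Proof of Proposition 3.4.* Pad $\boldsymbol u_a$ with zeros outside the $\boldsymbol\phi_a$ block, so that $\boldsymbol S_a=\nabla\log\pi_a+\sum_i\boldsymbol u_a(y_i)$. Under $\mathrm P_a$ this is again a constant plus $m$ independent centered terms. Hence $\sum_a\int g_a\boldsymbol S_a\boldsymbol S_a^T=\widetilde{\mathcal I}_m$, and (2.3) and (A.1) hold with integrals in place of sums over $\boldsymbol x$. All terms are integrable because $g_ag_b/\mathrm P\le\min(g_a,g_b)$. From (A.1),

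$$
\|\boldsymbol\Delta_m\|_F\le2\sum_{a\ne b}\int\sqrt{\mathrm P_a\mathrm P_b}\;\|\boldsymbol S_a\|^2 .
$$

For $a\ne b$, let $\rho_{ab}=\int\sqrt{h_ah_b}=1-\frac12\int(\sqrt{h_a}-\sqrt{h_b})^2$, which lies in $(0,1)$. Apply the Cauchy–Schwarz inequality to the $m+1$ terms of $\boldsymbol S_a$, and factor the resulting integrals:

$$
\int\sqrt{\mathrm P_a\mathrm P_b}\;\|\boldsymbol S_a\|^2
\le(m+1)\left\{\|\nabla\log\pi_a\|^2\rho_{ab}^{\,m}+m\rho_{ab}^{\,m-1}\int\sqrt{h_ah_b}\;\|\boldsymbol u_a\|^2\right\}.
$$

The last integral is at most $(\int h_a\|\boldsymbol u_a\|^4)^{1/2}<\infty$, again by the Cauchy–Schwarz inequality. The right side is therefore $O(m^2\rho^m)$. □
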